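# The Interlacing Spectrum: How Many Training Runs Does OpenworldAUC Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

OpenworldAUC scores a detector, a base classifier and a new classifier **jointly**, while its optimization gives each of them a **separate** prompt. We ask how many weighted training runs of single components are needed to come within $\varepsilon$ of the best score. For every fixed detector and every $\varepsilon$, we determine this number up to constant powers and factors polynomial in $1/\varepsilon$. It is governed by a sequence of eigenvalues that sum to the detector's AUROC, which we call the **interlacing spectrum**. If the base and new scores have densities with Bhattacharyya coefficient $B>0$, the answer is $\exp(\Theta(B^2/\varepsilon))$. If accuracy is monotone in the score, it is $\exp(\Theta(\varepsilon^{-1/3}))$. When the detector is trained too, there is a sharp threshold. Proportionally fair gates reach $\mathsf{OPT}^2-\varepsilon$ in $\tilde O(\varepsilon^{-2})$ runs, whereas reaching $\mathsf{OPT}^2+\varepsilon$ takes exponentially many runs and is NP-hard.

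## 1. Introduction

In open-world prompt tuning (Zhou et al., 2024), a detector $r$ sends each input to a base classifier $g$ or a new classifier $h$. Hua et al. (2025) introduced OpenworldAUC to evaluate this pipeline. It is the probability that a base sample and a new sample are both classified correctly and are ranked correctly. Their Gated Mixture-of-Prompts (GMoP) uses separate prompts for the components and couples them through sample weights, called gates.

Reweighting is a well-tested way to optimize complex metrics. Concave and linear-fractional functions of a confusion matrix can be maximized with polynomially many weighted training runs (Parambath et al., 2014; Narasimhan et al., 2022). OpenworldAUC, however, couples two classifiers at all thresholds at once. The existing theory bounds the generalization gap and leaves the optimization error open. This leads to our question: *if each component can be trained perfectly for any sample weights, how many runs does it take to maximize OpenworldAUC?*

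We answer it for **(S1)** a fixed detector, **(S2)** a fixed detector with monotone classifiers, and **(S3)** a trained detector.

**Table 1.** Runs needed for error $\varepsilon$. Rows (S1) and (S2) assume score densities with $B>0$ and $\varepsilon\to0$. In (S3), the target is as shown and $N$ is the sample size.

| Objective | Trained | Runs |
|---|---|---|
| HM, or overall accuracy at a given threshold | $g,h$ | 2 |
| OpenAUC, or OpenworldAUC with $h$ frozen | $g$ | 1 |
| OpenworldAUC **(S1)** | $g,h$ | $\exp(\Theta(B^2/\varepsilon))$ |
| OpenworldAUC **(S2)** | $g,h$ | $\exp(\Theta(\varepsilon^{-1/3}))$ |
| OpenworldAUC **(S3)**, target $\mathsf{OPT}^2-\varepsilon$ | $r,g,h$ | $\tilde O(\varepsilon^{-2})$ |
| OpenworldAUC **(S3)**, target $\mathsf{OPT}^2+\varepsilon$ | $r,g,h$ | $\exp(\Omega(\varepsilon^2N))$ |

We make three contributions.

- **Spectral characterization.** One explicit function of the detector's ROC curve determines the cost in (S1), with universal constants and no regularity assumptions.
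- **Learning methods.** For each setting we give a weighting scheme that meets the lower bound.
- **Computational hardness.** The barriers in (S1) and (S3) persist for explicit classes whose weighted training takes polynomial time.

## 2. Problem Formulation

Let $\mathcal D_b$ and $\mathcal D_n$ be the laws of labeled base and new samples $z=(x,y)$. They may be populations, empirical measures, or the two sides of a pseudo partition. The learner knows both, so only optimization is at issue.

We identify a classifier with its **profile**, the probability $g(z)\in[0,1]$ that it is correct on $z$. For independent $z_b\sim\mathcal D_b$ and $z_n\sim\mathcal D_n$, OpenworldAUC is
$$\Phi(r,g,h)=\mathbb E\big[g(z_b)\,\mathbf 1[r(x_b)>r(x_n)]\,h(z_n)\big].$$

The components range over unknown finite classes $\mathcal H_r,\mathcal H_g,\mathcal H_h$, and $\mathsf{OPT}$ is the maximum of $\Phi$. A training run is modeled as a **call**. A classifier call takes bounded weights $w\ge0$ and returns a member of its class maximizing $\mathbb E[wg]$, or $\mathbb E[wh]$. A detector call takes weights on pairs and maximizes the weighted AUROC.

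The learner is adaptive and may compute without limit between calls. It outputs components that calls have returned. Mixing such components cannot raise the best value, since $\Phi$ is multilinear.

For a fixed detector $r$, let $Q_r(\varepsilon)$ be the least call budget with which a randomized learner attains $\mathsf{OPT}-\varepsilon$ with probability at least $2/3$, for all $\mathcal H_g,\mathcal H_h$. Target errors lie in $(0,1]$, logarithms are natural, and $c,C$ denote positive universal constants.

## 3. Existing Strategies and Their Limitations

### 3.1 Fixed Weights

Fix $r$. The harmonic mean HM increases in both domain accuracies, so two calls maximize it. Overall accuracy at a given threshold is a term in $g$ plus a term in $h$, and also takes two calls. If $h$ is frozen, then $\Phi$ is linear in $g$ and one call suffices. This covers OpenAUC (Wang et al., 2022), where $h\equiv1$.

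When both classifiers are trained, the right weight for $g$ is
$$(Th)(z_b):=\mathbb E_{z_n}\big[\mathbf 1[r(x_b)>r(x_n)]\,h(z_n)\big],$$
evaluated at the unknown optimal $h$.

### 3.2 Gating by the Most Accurate Classifiers

An idealized version of GMoP takes the most accurate $g$ and $h$, then trains $r$ with weights $g(z_b)h(z_n)$. The following is proved in App. A.1.

**Proposition 3.1.** *This procedure attains $2\,\mathsf{OPT}-1$. For every $v\in(0,1)$ and $\eta>0$, there is an instance with $\mathsf{OPT}=v$ on which it attains at most $(2v-1)_++\eta$, and retraining any single component does not help.*

**Remark.** The gates hide the samples on which the current classifier fails. A detector that excels on those samples is never selected, even if another classifier would suit it perfectly.

## 4. The Interlacing Spectrum: A Measure of Coupling

The operator $T:L^2(\mathcal D_n)\to L^2(\mathcal D_b)$ has a 0–1 kernel. Its squared singular values $\lambda_1\ge\lambda_2\ge\cdots$ therefore satisfy $\sum_j\lambda_j=\mathsf{AUROC}(r)$. On a finite sample, they are the squared singular values of the pairwise comparison matrix, divided by $N_bN_n$. Put
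$$Z(u)=\prod_j(1+u\lambda_j),\qquad L(u)=\log Z(u).$$
The next proposition, proved in App. A.2, explains the name of the spectrum.

**Proposition 4.1.** *We have $Z(u)=1+\sum_{k\ge1}p_ku^k$, where, for independent samples,*
$$p_k=\mathbb P\big[r(x_n^1)<r(x_b^1)\le r(x_n^2)<\cdots\le r(x_n^k)<r(x_b^k)\big].$$

For $\varepsilon>0$, define $\Lambda_r(\varepsilon)$ as the largest solution $t\ge0$ of
$$t=\sum_j\log\Big(1+\frac{t\lambda_j}{\varepsilon}\Big).$$
Unless $L\equiv0$, the ratio $L(u)/u$ decreases strictly to zero. Hence, for $t>0$,
$$L(t/\varepsilon)\le t\iff t\ge\Lambda_r(\varepsilon).\tag{1}$$
The following properties are proved in App. A.3.

**Proposition 4.2.** *For every detector:*

- *(a) $L(u)\le2\sqrt u$ and $\Lambda_r(\varepsilon)\le4/\varepsilon$.*
- *(b) If the base and new scores have densities $p,q$, then $\varepsilon\Lambda_r(\varepsilon)\to B^2$ as $\varepsilon\to0$, where $B=\int\sqrt{pq}$.*
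- *(c) If finitely many $\lambda_j$ are nonzero, then $\Lambda_r(\varepsilon)=O(\log(e/\varepsilon))$. Otherwise $\Lambda_r(\varepsilon)/\log(1/\varepsilon)\to\infty$.*
- *(d) For $\kappa\ge1$ and $\varepsilon\le1$, $\Lambda_r(\varepsilon/\kappa)\le144\kappa\,(\Lambda_r(\varepsilon)+\log(e/\varepsilon))$.*

## 5. The Cost of Optimizing OpenworldAUC

### 5.1 A Fixed Detector

Our main result settles **(S1)**. Its proof is in App. B.

**Theorem 5.1.** *For all $\mathcal D_b,\mathcal D_n$, every detector $r$ and every $\varepsilon\in(0,1]$,*
$$c\,\Lambda_r(\varepsilon)-C\log\frac e\varepsilon\;\le\;\log Q_r(\varepsilon)\;\le\;\Lambda_r(\varepsilon\log2)+\log2\;\le\;C\Big(\Lambda_r(\varepsilon)+\log\frac e\varepsilon\Big).$$
*The upper bound is attained by a deterministic learner with two rounds of parallel calls.*

Combining this with Prop. 4.2(b) and (c) gives the following.

**Corollary 5.2.** *$Q_r(\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$ if and only if finitely many $\lambda_j$ are nonzero. If the scores have densities, then*
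$$cB^2\le\liminf_{\varepsilon\to0}\varepsilon\log Q_r(\varepsilon)\le\limsup_{\varepsilon\to0}\varepsilon\log Q_r(\varepsilon)\le B^2/\log2.$$

**Theoretical insights.**

**(1) Good detectors remain costly.** For unit-variance Gaussian scores with means $\Delta$ apart, $B^2=e^{-\Delta^2/4}$. This is about $0.41$ at AUROC $0.91$ and $0.17$ at AUROC $0.97$, compared with $1$ for a random detector.

**(2) Small samples suffice for hardness.** If $N$ new and $N$ base scores alternate, starting with a new one, then $p_k=\binom{N+k}{2k}N^{-2k}\ge(2k)^{-2k}$ for $k\le N$. Thus $L(k/\varepsilon)\ge k$ whenever also $k\le1/(4e\varepsilon)$. The cost is already $\exp(\Theta(1/\varepsilon))$ when $N\ge1/\varepsilon$.

**(3) Further alternation buys little.** Unlimited adaptivity improves on two rounds by at most a constant power and a polynomial in $1/\varepsilon$.

### 5.2 Monotone Classifiers

One might expect a classifier to do better on samples that the detector places deeper in its domain. Let $Q_r^{\rm mon}$ be the cost under the promise that $\mathbb E[g\mid r=s]$ is nondecreasing and $\mathbb E[h\mid r=s]$ is nonincreasing in $s$, for all members of the classes. App. C.1 proves the following answer to **(S2)**.

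**Theorem 5.3.** *For every detector, $\log Q_r^{\rm mon}(\varepsilon)\le C\varepsilon^{-1/3}$. If the scores have densities and $\theta=\int\min(p,q)$, then*
$$\log Q_r^{\rm mon}(\varepsilon)\ge c\,\theta^{2/3}\varepsilon^{-1/3}-C\log(e/\varepsilon).$$

**Remark.** Since $\theta>0$ exactly when $B>0$, monotonicity lowers the exponent but does not make the cost polynomial.

### 5.3 Proportionally Fair Gates for a Trained Detector

In **(S3)**, we use as gates the *mixtures* $\varphi_b\in\operatorname{conv}\mathcal H_g$ and $\varphi_n\in\operatorname{conv}\mathcal H_h$ that approximately maximize $\mathbb E\log(\varphi+\varepsilon/5)$. We train the detector once with weights $\varphi_b\varphi_n$, and then retrain each classifier once. The analysis is in App. C.2.

**Theorem 5.4.**

- *(a) This method attains $\mathsf{OPT}^2-\varepsilon$ with $O(\varepsilon^{-2}\log(e/\varepsilon))$ classifier calls and one detector call.*
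- *(b) Let $v\in(0,1)$ and $N\ge6/\varepsilon$. Suppose a learner attains $v^2+\varepsilon$ with probability $2/3$ on all instances with $N$ base samples and $\mathsf{OPT}\ge v$. Then it needs at least $e^{\varepsilon^2N/4}/13$ calls, even if $h$ is frozen.*
- *(c) If detectors have no base–new ties and $\mathcal H_r$ is closed under $r\mapsto1-r$, the threshold is $v\max(v,1/2)$ in place of $v^2$, with the same call bounds up to constant factors.*

**Remark.** At $\mathsf{OPT}=0.6$, the guarantee rises from $0.2$ in Prop. 3.1 to $0.36-\varepsilon$. Part (b) shows that no efficient choice of gates can raise it further.

### 5.4 Explicit Classes

A learner with a full description of the classes could try to optimize all components jointly. App. C.3 shows that this does not remove the barriers.

**Theorem 5.5.** *The following hold for explicitly described classes of deterministic components whose calls take polynomial time.*

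- *(a) With $r$ fixed, attaining $\mathsf{OPT}-\varepsilon$ in time $\operatorname{poly}(N,1/\varepsilon)$ implies $\mathrm P=\mathrm{NP}$. Time $2^{o(1/\varepsilon)}\operatorname{poly}(N)$ contradicts Gap-ETH.*
- *(b) With $r$ trained, for each rational $v\in(0,1)$ and each $\varepsilon<v-v^2$, it is NP-hard to distinguish $\mathsf{OPT}=v$ from $\mathsf{OPT}\le v^2+\varepsilon$.*

## 6. Related Work

### 6.1 Optimizing Complex Metrics

Wang et al. (2022) and Hua et al. (2025) proposed the metrics and gated objectives studied here, without bounds on the optimization error. Our call model follows reductions to cost-sensitive learning (Parambath et al., 2014; Narasimhan et al., 2022), which treat metrics of one finite confusion matrix. Hazan and Koren (2016) study best-response oracles in zero-sum games, whereas our components share one payoff. Gopalan et al. (2025) give spectral bounds on the communication needed to *estimate* pairwise expectations, including the greater-than kernel.

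Enumerating a net is a standard approach to bilinear problems (Alon et al., 2013). The second-order projection step behind Theorem 5.3 goes back to Dudley (1974). Our gates use the optimality condition of log-optimal portfolios (Bell and Cover, 1980), which also yields the average fair share property of Nash welfare (Aziz et al., 2019).

### 6.2 Strings and Volterra Operators

The function $Z$ is a characteristic function of a Krein string, and Prop. 4.2(b) is a form of Krein's spectral asymptotics (see Kac and Krein, 1974). We include a short proof. Bodor and Koniorczyk (2016) express $B$ as a length of the ROC curve.

Our upper bound refines the corridor coding of Kolmogorov and Tikhomirov (1959). The closest entropy estimates are those for weighted Volterra and summation operators (Lifshits and Linde, 2002; Creutzig and Linde, 2001). They concern decay of order $1/n$, with weight norms that correspond to $B^2$ in our case. Theorem 5.1 needs two further things: an estimate that is tight for each pair of measures at each scale, and a lower bound against adaptive learners.

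## 7. Conclusion

With a fixed detector, the interlacing spectrum determines how many training runs OpenworldAUC needs. With a trained detector, the best efficient guarantee is the square of the optimum.

The results are theoretical, and we report no experiments. Calls are assumed exact, outputs must come from the given classes, and the constant $c$ is small and not optimized. The hard classes are constructed, so prompts for a particular model may be easier to tune.

## A. Proofs for the Propositions

We write $\Lambda$ for $\Lambda_r$.

### A.1 Proof for Proposition 3.1

Let $(r^*,g^*,h^*)$ be optimal. The most accurate $g,h$ satisfy $\mathbb Eg\,\mathbb Eh\ge\mathsf{OPT}$, and $\mathsf{AUROC}(r^*)\ge\mathsf{OPT}$. Since $ab\ge a+b-1$ on $[0,1]^2$, we get $\Phi(r^*,g,h)\ge2\,\mathsf{OPT}-1$. The trained detector does at least as well.

For tightness we use **set instances**. There is one new sample, which is always classified correctly and has score $1/2$. Classifiers and detectors are indicators of base sets $S$ and $D$, so that $\Phi=\mathcal D_b(S\cap D)$.

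Take $\mathcal D_b$ uniform on $[0,1]$, and assume $\eta<\min(v,1-v)$. Let $S=[0,v]$ and $S_1=[1-v-\eta/2,1]$, and let $S_2\subset S_1$ have measure $(2v-1)_++\eta$. With classifiers $\{S,S_1\}$ and detectors $\{S,S_2\}$, we have $\mathsf{OPT}=v$. Because $|S\cap S_1|<|S_2|$, the procedure selects $S_1$ and $S_2$, and changing either one lowers the value. ∎

### A.2 Proof for Proposition 4.1

**Positions.** Let $\xi$ be an independent uniform variable on $[0,1]$, and let $F(s)=\mathcal D_b(r<s)+\mathcal D_n(r<s)$. Assign a sample with score $s$ the position
$$\tau_b=F(s)+\xi\,\mathcal D_b(r=s)\qquad\text{or}\qquad\tau_n=F(s)+\mathcal D_b(r=s)+\xi\,\mathcal D_n(r=s),$$
according to its domain. The laws $\mu,\nu$ of $\tau_b,\tau_n$ add up to Lebesgue measure on $[0,2]$. Denote their densities by $m_b,m_n$, so $m_b+m_n=1$. Almost surely, $r(x_b)>r(x_n)$ if and only if $\tau_b>\tau_n$.

A profile becomes a function of position by conditioning on $\tau$. A function of position becomes a function of the sample by averaging over $\xi$. Both operations preserve $\Phi$, and the second implements any call whose weights depend on position. The nonzero singular values are unchanged, since the kernel depends only on the scores. We may therefore work on $[0,2]$, where $Th(\tau)=\int_0^\tau h\,d\nu$.

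**The expansion.** By the Cauchy–Binet formula for Hilbert–Schmidt kernels, the coefficient of $u^k$ in $Z$ is
$$\|{\wedge^k}T\|_{\rm HS}^2=\int_{s_1<\dots<s_k}\int_{t_1<\dots<t_k}\det\big[\mathbf 1[t_j<s_i]\big]^2\,d\nu^k\,d\mu^k.$$
The rows are indicators of initial segments of nondecreasing length. The determinant is $1$ if row $i$ has exactly $i$ ones for every $i$, and is $0$ otherwise. The first case is the event $t_1<s_1<\dots<t_k<s_k$, which has probability $p_k$. ∎

### A.3 Proof for Proposition 4.2

Consider the linear system
$$X'=u\,m_bY,\qquad Y'=m_nX\qquad\text{on }[0,2].\tag{2}$$
The **plain solution** starts at $(1,0)$. Picard iteration and Prop. 4.1 give $X(2)=Z(u)$.

For $u\ge1$, the **shifted solution** starts at $(1,1/u)$. The shift adds to $X(2)$ the amount
$$\sum_{k\ge1}u^{k-1}\,\mathbb P[s_1<t_2<s_2<\dots<t_k<s_k]\le Z(u),$$
where $s_i\sim\mu$ and $t_i\sim\nu$ are independent. The ratio $\rho=Y/X$ satisfies $\rho'\le m_n$ and $(1/\rho)'=um_b-m_n/\rho^2\le um_b$. So the shifted solution obeys
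$$Z(u)\le X(2)\le2Z(u),\qquad \frac1{2u}\le\rho\le2.\tag{3}$$

**(a)** For the plain solution and a constant $a>0$, the function $W=X+a\sqrt u\,Y$ satisfies
$$W'\le\sqrt u\,\max(m_b/a,\;am_n)\,W.\tag{4}$$
Taking $a=1$ gives $L(u)\le2\sqrt u$. Hence $\Lambda\le2\sqrt{\Lambda/\varepsilon}$, that is, $\Lambda\le4/\varepsilon$.

**(b)** A change of variables gives $B=\int\sqrt{m_bm_n}$. The shifted solution satisfies $(XY)'\ge2\sqrt{um_bm_n}\,XY$. With (3), this yields $L(u)\ge B\sqrt u-O(\log u)$ as $u\to\infty$.

Conversely, apply (4) with a positive step function $a$. Its finitely many jumps multiply $W$ by factors bounded independently of $u$. Thus $\limsup L(u)/\sqrt u\le\int\max(m_b/a,am_n)$. Let $a$ converge almost everywhere to $\sqrt{(m_b+\eta)/(m_n+\eta)}$, staying bounded away from $0$ and $\infty$. In the limit, the bound is at most $\int\sqrt{(m_b+\eta)(m_n+\eta)}$. Letting $\eta\to0$ proves $L(u)/\sqrt u\to B$.

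If $L\equiv0$, then $B=\Lambda=0$. Otherwise $u_\varepsilon=\Lambda(\varepsilon)/\varepsilon\to\infty$, and $\varepsilon\Lambda(\varepsilon)=L(u_\varepsilon)^2/u_\varepsilon\to B^2$.

**(c)** With $k$ nonzero eigenvalues, (a) gives $\Lambda\le k\log(1+4/\varepsilon^2)$. With infinitely many, $\Lambda\ge1$ for small $\varepsilon$. Then $\Lambda\ge L(1/\varepsilon)\ge k\log(\lambda_k/\varepsilon)$ for every $k$.

**(d)** Let $u,K\ge1$. Let $(X,Y)$ be the shifted solution at $u$, and let $(\hat X,\hat Y)$ be the plain solution at $K^2u$. For $W=\hat X+K\hat Y/\rho$,
$$W'\le K(K+1)um_b\hat Y+Km_n\hat X/\rho\le\Big[(K+1)\frac{X'}X+K\frac{Y'}Y\Big]W.$$
Integrating and using (3),
$$L(K^2u)\le(2K+1)\log(2Z(u))+K\log(2u)\le3K\big(L(u)+\log4u\big).$$
Set $t=\Lambda(\varepsilon)+\log(e/\varepsilon)$ and $u=t/\varepsilon\in[1,5/\varepsilon^2]$. Then $L(u)\le t$ by (1), and $\log4u\le3t$. With $K=12\kappa$, we obtain $L(144\kappa^2t/\varepsilon)\le144\kappa t$. By (1), $\Lambda(\varepsilon/\kappa)\le144\kappa t$. ∎

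## B. Proof for the Spectral Characterization

### B.1 Proof Outline

For the upper bound, we guess the optimal weight $Th^*$, spending one bit each time $X$ doubles (Lemma B.2). For the lower bound, we hide one well-matched pair among independent decoys (Lemma B.1). A volume argument shows that many decoys fit whenever $\Phi$ contains a bilinear form of large determinant (Lemma B.3). The system (2) supplies such a form (Lemma B.4).

### B.2 Preliminary Lemma

**Lemma B.1 (Planting).** *Let $F$ be a payoff on pairs of components. Let $(G,H)$ be a random pair with $F(G,H)\ge v$ almost surely. Suppose $\mathbb P[F(G,H')\ge v']\le p$, where $H'$ is an independent copy of $H$.*

*Suppose a learner attains $v'$ with probability $2/3$ on all classes drawn from these supports whose optimum is at least $v$. Then it needs at least $1/(13\sqrt p)$ calls. This holds even if a call may maximize any real function of one component.*

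*Proof.* Let the budget be $q\ge1$, and put $R=\lfloor(3p)^{-1/2}\rfloor$. If $R\le1$, the claim is trivial. Otherwise draw $I,J$ independently and uniformly from $[R]$. Draw $(G_I,H_J)$ from the joint law, and all other $G_i,H_j$ independently from the marginals. Calls break ties by index.

Fix the learner's coins, and consider the *decoy run*, in which $G_I$ and $H_J$ are deleted. Let $E$ be the event that restoring $G_I$ would change some answer of this run. On $E$, the run with only $H_J$ deleted returns index $I$ at some call. The input of that run is independent of $I$, and it returns at most $q$ indices. So $\mathbb P[E]\le q/R$. The same bound holds for restoring $H_J$.

Outside these two events, the true run equals the decoy run and outputs two decoys. Some decoy pair reaches $v'$ with probability at most $R^2p\le1/3$. Hence $2/3\le2q/R+1/3$, and
$$q\ge\max(1,R/6)\ge(R+1)/7\ge1/(13\sqrt p).\qquad∎$$

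The lemma depends only on payoffs. If samples carry an independent uniform attribute $\omega$ that $r$ ignores, we can replace each profile $g$ by $\mathbf 1[\omega<g]$. Our lower bounds then hold for deterministic classifiers.

### B.3 Key Lemmas

**Lemma B.2 (Coding).** *For each $u>0$, at most $2Z(u)$ calls in two rounds attain $\mathsf{OPT}-u^{-1}\log_2Z(u)$.*

*Proof.* Use the plain solution of (2). Let $j(\tau)=\lfloor\log_2X(\tau)\rfloor$ and $J=j(2)$. For $\sigma\in\{0,1\}^J$, define a moving window $[w_\sigma,w_\sigma+\ell]$ that starts at $[0,0]$.

- Between jumps of $j$, keep $w_\sigma$ constant and let $\ell'=m_n$.
- At the $i$-th jump, keep the lower or upper half of the window, according to $\sigma_i$.

Since $0\le(Th^*)'\le m_n$, some $\sigma$ keeps $Th^*$ in the window throughout.

The function $2^j\ell$ is continuous, with derivative $2^jm_n\le Xm_n=Y'$. Thus $\ell\le2^{-j}Y$, and
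$$u\int\ell\,d\mu\le\int_0^22^{-j}X'\,d\tau=J+2^{-J}Z(u)-1\le\log_2Z(u).$$
The last step uses $z-1\le\log_2z$ on $[1,2]$.

For each of the $2^J\le Z(u)$ strings, train $g_\sigma$ with weight $w_\sigma$. Then train $h_\sigma$ as the best response to $g_\sigma$, and output the best pair. For the correct $\sigma$,
$$\Phi(r,g_\sigma,h_\sigma)\ge\int g_\sigma Th^*\,d\mu\ge\int g_\sigma w_\sigma\,d\mu\ge\int g^*w_\sigma\,d\mu\ge\mathsf{OPT}-\int\ell\,d\mu.\qquad∎$$

**Lemma B.3 (Determinant bound).** *Let $x\mapsto g_x$ and $y\mapsto h_y$ be affine maps from $[0,1]^k$ to profiles. Let $x^\top My$ be the bilinear part of $F(x,y)=\Phi(r,g_x,h_y)$, and assume $\|M\|_{\rm op}\le1$ and $\det M>0$. Put $C_0=216\pi^2e^2$. On classes made of these profiles, error $\varepsilon$ requires at least*
$$\frac\varepsilon{19}\Big[\Big(\frac k{C_0\varepsilon}\Big)^k\det M\Big]^{1/4}\ \text{ calls}.$$

*Proof.* Write $M=PU$, with $P$ positive definite and $U$ orthogonal. For $t\in\mathbb R^k$, let
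$$\Omega_t=\{x\in[0,1]^k:U^\top x+t\in[0,1]^k\}.$$
Then $\int\operatorname{vol}(\Omega_t)\,dt=1$, and $\Omega_t$ is empty for $t$ outside a ball of radius $\sqrt k$. The unit ball has volume at most $(2\pi e/k)^{k/2}$. So we can fix $t$ with $\operatorname{vol}(\Omega_t)\ge(2\pi e)^{-k/2}$.

On $\Omega_t$, define
$$y(x)=U^\top x+t,\qquad d(x)=F(x,y(x)),\qquad f(x)=\tfrac12x^\top Px+F(0,y(x)).$$
Since $MU^\top=P$, expanding gives
$$F(x,y(x'))=d(x)+f(x')-f(x)-\tfrac12(x-x')^\top P(x-x').\tag{5}$$

The ranges $d\in[0,1]$ and $f\in[0,k/2+1]$ are covered by at most $2/\varepsilon$ and $3^k/\varepsilon$ intervals of length $\varepsilon$. Hence there are $v$ and $\Omega\subset\Omega_t$ such that $d\in[v,v+\varepsilon]$ on $\Omega$, $f$ varies by at most $\varepsilon$ on $\Omega$, and
$$\operatorname{vol}(\Omega)\ge\tfrac12\varepsilon^2(18\pi e)^{-k/2}.$$

Take $x,x'$ independent and uniform on $\Omega$. The pair $(g_x,h_{y(x)})$ always has value at least $v$. By (5), $F(x,y(x'))\ge v-\varepsilon$ forces $(x-x')^\top P(x-x')\le6\varepsilon$. This ellipsoid has volume at most $(12\pi e\varepsilon/k)^{k/2}(\det M)^{-1/2}$. So the event has probability at most
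$$p=2\varepsilon^{-2}(C_0\varepsilon/k)^{k/2}(\det M)^{-1/2}.$$
Apply Lemma B.1 with $v'=v-\varepsilon$. ∎

**Lemma B.4 (Alternating intervals).** *For each $u\ge1$, there are $k\ge0$ and disjoint intervals $I_1^n<I_1^b<\dots<I_k^n<I_k^b$ with*
$$\prod_{i=1}^k16u\,\nu(I_i^n)\,\mu(I_i^b)\ge\frac{Z(u)^{1/4}}{8u}.$$

*Proof.* Use the shifted solution, and put $D=\log4u$. Cut $[0,2]$ from left to right, closing a block as soon as both $X$ and $Y$ have doubled within it. This gives blocks $I_1,\dots,I_J$ and a remainder.

Let $\alpha_j$ and $\beta_j$ be the increments of $\log Y$ and $\log X$ on $I_j$, so $\min(\alpha_j,\beta_j)=\log2$. By (3), the two increments differ by at most $D$ on any interval. Thus $\log X$ grows by at most $D+\log2$ on each block and on the remainder.

Let $\rho_j$ be the value of $\rho$ at the end of $I_j$. Since $X$ and $Y$ are nondecreasing and at least double,
$$\nu(I_j)=\int_{I_j}\frac{Y'}X\ge\frac{\rho_j}2,\qquad u\mu(I_j)=\int_{I_j}\frac{X'}Y\ge\frac1{2\rho_j}.$$
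Call $j$ *good* if $\alpha_j\le\log4$, and *bad* otherwise. For good $j\ge2$,
$$16u\,\nu(I_{j-1})\mu(I_j)\ge4\rho_{j-1}/\rho_j=4e^{\beta_j-\alpha_j}\ge e^{\beta_j}.\tag{6}$$

For bad $j$, we have $\beta_j=\log2<\alpha_j-\beta_j$. Since $\sum_j(\alpha_j-\beta_j)\le D$, it follows that $\sum_{\rm bad}\beta_j\le D+\sum_{\rm good}\beta_j$. Therefore
$$L(u)\le\log X(2)\le2\sum_{\rm good}\beta_j+2D+\log2.$$
Discard $j=1$, and keep the good indices of the parity with the larger sum of $\beta_j$. This sum is at least $L(u)/4-\log8u$. The corresponding pairs $(I_{j-1},I_j)$ are disjoint, and (6) gives the claim. ∎

### B.4 Formal Proof of Theorem 5.1

**Upper bound.** Put $\varepsilon'=\varepsilon\log2$. If $\Lambda(\varepsilon')=0$, then $\mathsf{OPT}\le\mathsf{AUROC}\le\varepsilon'$ and any two calls suffice. Otherwise apply Lemma B.2 with $u=\Lambda(\varepsilon')/\varepsilon'$. It gives error at most $\varepsilon$ with at most $2e^{\Lambda(\varepsilon')}$ calls. The last inequality of the theorem follows from Prop. 4.2(d).

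**Lower bound.** For $u\ge1$, take the intervals of Lemma B.4, and set
$$g_x=\sum_ix_i\mathbf 1_{I_i^b},\qquad h_y=\sum_jy_j\mathbf 1_{I_j^n}.$$
Then $M_{ij}=\mu(I_i^b)\nu(I_j^n)\mathbf 1[j\le i]$. This matrix is triangular, and its nonnegative entries sum to at most one. Using $(k/s)^k\ge e^{-s}$ with $s=16C_0\varepsilon u$,
$$\Big(\frac k{C_0\varepsilon}\Big)^k\det M\ge e^{-16C_0\varepsilon u}\,\frac{Z(u)^{1/4}}{8u}.$$
Lemma B.3 now gives
$$\log Q_r(\varepsilon)\ge\frac{L(u)}{16}-4C_0\varepsilon u-\frac14\log8u-\log\frac{19}\varepsilon.\tag{7}$$
If $k=0$, Lemma B.4 makes the right side negative, so (7) still holds.

Let $\kappa=128C_0$. If $\kappa\varepsilon>1$, then $\Lambda(\varepsilon)\le4\kappa$ and the theorem is trivial. Otherwise take $u=\Lambda(\kappa\varepsilon)/(\kappa\varepsilon)\le4/\varepsilon^2$. When $u\ge1$, (7) gives
$$\log Q_r(\varepsilon)\ge\Lambda(\kappa\varepsilon)/32-C\log(e/\varepsilon).$$
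When $u<1$, the same inequality holds because $\Lambda(\kappa\varepsilon)<1$. Finally, Prop. 4.2(d) gives $\Lambda(\kappa\varepsilon)\ge\Lambda(\varepsilon)/(144\kappa)-\log(e/\varepsilon)$. ∎

## C. Proofs for the Remaining Theorems

### C.1 Proof for Theorem 5.3

We use three known facts.

1. For any probability measure, the monotone functions into $[0,1]$ have an $L^2$ $\delta$-net of size $e^{C/\delta}$ (van der Vaart and Wellner, 1996, Thm. 2.7.5).
2. The concave 1-Lipschitz functions $[0,1]\to[0,1]$ have a uniform $\delta^2$-net of size $e^{C/\delta}$ (ibid., Cor. 2.7.10).
3. For a convex function with 2-Lipschitz gradient on a polytope of diameter at most one, $t\ge1$ Frank–Wolfe steps give error at most $4/(t+2)$ (Jaggi, 2013).

**Upper bound.** All weights will depend only on the score, so replace profiles by their conditional means given the score. Norms and inner products are taken in $L^2$ of the base score law. Put $\delta=(\varepsilon/4)^{1/3}$ and $w^*=Th^*$.

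Let $\psi(t)$ be the integral over $[0,t]$ of $h^*$ composed with the quantile function of the new scores. Then $\psi$ is concave and 1-Lipschitz, and $w^*(s)=\psi(\mathcal D_n(r<s))$. By facts 1 and 2, we can list $e^{O(1/\delta)}$ pairs $(\tilde g,\tilde w)$, one of which satisfies
$$\|\tilde g-g^*\|\le\delta,\qquad\|\tilde w-w^*\|\le\delta^2.$$

For each pair, set $a=\tilde g+\tilde w/(2\delta)$. Minimize $\|(a-f)_+\|^2$ over $f\in\operatorname{conv}\mathcal H_g$ to accuracy $\delta^2$. By fact 3 this takes $O(\delta^{-2})$ calls, with nonnegative weights $(a-f)_+$. Let $\hat f$ be the result.

For the correct pair, put $z=\min(\hat f,a)$ and $s=\|z-\tilde g\|$. Then $\|a-z\|^2\le\|a-g^*\|^2+\delta^2$. Expanding gives $\langle z-g^*,\tilde w\rangle\ge\delta s^2-2\delta^3$. Since $\hat f\ge z$ and $w^*\ge0$,
$$\langle\hat f-g^*,w^*\rangle\ge\delta s^2-2\delta^3-\delta^2(s+\delta)\ge-4\delta^3=-\varepsilon.$$
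Train $h$ as the best response to $\hat f$, then $g$ as the best response to $h$. The best pair found has value at least $\mathsf{OPT}-\varepsilon$.

**Lower bound.** Let $k=\lfloor(\theta^2/(4eC_0\varepsilon))^{1/3}\rfloor$. We may assume $k\ge1$. Split the score line into intervals $I_1<\dots<I_{2k}$, each carrying mass $\theta/(2k)$ under $\min(p,q)$. Define
$$g_x=\frac{i-1}k\ \text{ on }I_{2i-1},\qquad g_x=\frac{i-1+x_i}k\ \text{ on }I_{2i},$$
$$h_y=\frac{k-j+y_j}k\ \text{ on }I_{2j-1},\qquad h_y=\frac{k-j}k\ \text{ on }I_{2j}.$$
These profiles satisfy the promise. The matrix $M$ is triangular, its nonnegative entries sum to at most one, and its diagonal entries are at least $\theta^2/(4k^4)$. Lemma B.3 gives $Q_r^{\rm mon}(\varepsilon)\ge\varepsilon e^{k/4}/19$. ∎

### C.2 Proof for Theorem 5.4

**(a) Computing the gates.** Let $\delta=\varepsilon/5$, $\gamma=\delta^2/8$ and $\Psi(\varphi)=\mathbb E\log(\varphi+\delta)$. Start from any returned classifier. Given $\varphi$, make a call with weight $1/(\varphi+\delta)$ to get $g$, and put
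$$\zeta=\frac{g+\delta}{\varphi+\delta},\qquad\Gamma=\mathbb E\zeta-1.$$
Stop if $\Gamma\le\delta$. Otherwise replace $\varphi$ by $(1-\gamma)\varphi+\gamma g$.

In an update, $0<\zeta\le2/\delta$ and $\mathbb E\zeta\ge1$, so $\mathbb E(\zeta-1)^2\le\mathbb E\zeta^2\le2(1+\Gamma)/\delta$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, the update raises $\Psi$ by at least
$$\gamma\Gamma-2\gamma^2(1+\Gamma)/\delta\ge\gamma\Gamma/2.$$
By concavity, the gap $\Delta=\max\Psi-\Psi(\varphi)$ is at most $\Gamma$. Thus $\Delta+\delta$ shrinks by a factor $1-\gamma/4$ in each update. Initially $\Delta\le\log(2/\delta)$, so we stop after $O(\delta^{-2}\log(1/\delta))$ calls.

The resulting gate satisfies $\mathbb E[g/(\varphi_b+\delta)]\le1+\delta$ for all $g\in\mathcal H_g$. Construct $\varphi_n$ in the same way.

**Using the gates.** By Cauchy–Schwarz, the independence of $z_b$ and $z_n$, and $g^*,h^*\le1$,
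$$\mathsf{OPT}^2\le\mathbb E\big[(\varphi_b+\delta)(\varphi_n+\delta)\mathbf 1[r^*(x_b)>r^*(x_n)]\big]\cdot\mathbb E\frac{g^*}{\varphi_b+\delta}\cdot\mathbb E\frac{h^*}{\varphi_n+\delta}.$$
The right side is at most $(\Phi(r^*,\varphi_b,\varphi_n)+3\delta)(1+\delta)^2$. Hence $\Phi(r^*,\varphi_b,\varphi_n)\ge\mathsf{OPT}^2-5\delta$. The detector call does at least as well as $r^*$. Replacing $\varphi_b$ and then $\varphi_n$ by best responses cannot lower the value.

**(b)** Use set instances (App. A.1) on $N$ equally likely base samples. Let the classifier and the detector be the same uniformly random set $S$ of size $\lceil vN\rceil$. Their value is at least $v$.

For an independent copy $S'$, the value $|S\cap S'|/N$ has mean at most $v^2+3/N\le v^2+\varepsilon/2$. By Hoeffding's inequality for sampling without replacement, it reaches $v^2+\varepsilon$ with probability at most $e^{-\varepsilon^2N/2}$. Apply Lemma B.1.

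**(c)** For the most accurate $g,h$ and any detector,
$$\Phi(r,g,h)+\Phi(1-r,g,h)=\mathbb Eg\,\mathbb Eh\ge\mathsf{OPT}.$$
So three further calls attain $\mathsf{OPT}/2$.

For the lower bound, put $s=\max(v,1/2)$, and let $D$ be a uniformly random superset of $S$ of size $\lceil sN\rceil$. Treat $\{D,D^c\}$ as one component, with payoff $\max(|S\cap D|,|S\setminus D|)/N$. For independent $S$ and $D$, both ratios have mean at most $vs+3/N$. The proof of (b) applies with $p$ doubled. ∎

### C.3 Proof for Theorem 5.5

**(a)** Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) is the following hypothesis. For some $\delta,\gamma>0$, no $O(2^{\gamma m})$-time algorithm distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\delta m$ clauses.

Let a formula have $K\le3m$ clause–variable incidences. Create a block $e$ for each incidence and each bit $b\in\{0,1\}$.

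- A base classifier chooses a satisfying local assignment for each clause. Put $x_e=1$ if this choice gives the block's variable the value $b$, and $x_e=0$ otherwise.
- A new classifier chooses a global assignment, which defines $y_e$ in the same way.

The detector places the $2K$ blocks one after another. Each block has four samples in increasing score order: new, base, new, base. Their correctness values are $y_e,\ x_e,\ 1-y_e,\ 1-x_e$. Calls separate over clauses or over variables, so they take polynomial time.

Each block has one correct sample from each domain, and contributes $x_ey_e+1-x_e$ internally. Since $\sum_ex_e=K$,
$$\Phi=\frac{\binom{2K}2+K+\sum_ex_ey_e}{16K^2}.$$
The sum counts the incidences on which the two choices agree. Its maximum is $K$ for a satisfiable formula, and at most $K-\delta m$ in the other case. The two optima differ by at least $\delta/(144m)$, so error $\varepsilon=\delta/(200m)$ distinguishes the cases. This proves the Gap-ETH claim. Taking $\delta=1/m$ decides 3-SAT with $1/\varepsilon=200m^2$.

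**(b)** A Label Cover instance is a bipartite graph $(U,V,E)$ with maps $\pi_e:\Sigma_U\to\Sigma_V$. Labelings $\alpha,\beta$ satisfy $e=(i,j)$ if $\pi_e(\alpha(i))=\beta(j)$. For each $\varepsilon>0$, there are fixed alphabets for which it is NP-hard to distinguish fully satisfiable instances from those where at most an $\varepsilon$ fraction of edges can be satisfied (Arora et al., 1998; Raz, 1998).

Write $v=a/d$, and form a set instance whose base samples $(e,\omega)$ are uniform on $E\times[d]^{\Sigma_V}$. The classifier $\alpha$ is correct when $\omega_{\pi_e(\alpha(i))}\le a$. The detector $\beta$ gives score $1$ when $\omega_{\beta(j)}\le a$, and $0$ otherwise. Calls separate over vertices, so they take polynomial time.

On a satisfied edge the two events coincide, and on any other edge they are independent. Therefore
$$\Phi=v^2+(v-v^2)\cdot(\text{fraction of edges satisfied}).$$
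The optimum is $v$ in the first case of Label Cover and at most $v^2+\varepsilon$ in the second. ∎
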